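**NECESSARY AND SUFFICIENT CONDITIONS FOR THE WEAK CONVERGENCE OF THE ROW SUMS OF A TRIANGULAR ARRAY OF EMPIRICAL PROCESSES UNDER A SHARP INTEGRAL TEST**

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the row sums of a triangular array of independent processes with a countable index set. Under an integral test involving the uniform entropy of each row and the tails of its envelopes, we give necessary and sufficient conditions for weak convergence to an arbitrary tight limit. The test relaxes both the manageability and the truncated second moment hypotheses in a theorem of Arcones (1999), whose conditions are only sufficient. For VC subgraph classes of bounded dimension it requires only that $\int_0^1\log(1+N_n(u))\,du$ stay bounded, where $N_n(u)$ is the expected number of envelopes exceeding $u$. For entropy bounds satisfying a convexity condition, and taken up to a constant factor, we show that no weaker test guarantees the validity of the criterion.

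**Keywords:** Empirical processes, triangular arrays, uniform entropy, generic chaining.

**AMS subject classification:** 60B12, 60F17.

**1. Introduction.** For each $n$, let $X_{n,1},\dots,X_{n,k_n}$ be independent r.v.'s, with $X_{n,j}$ taking values in a measurable space $S_{n,j}$. Let $T$ be a countable set. Let $f_{n,j}(\cdot,t)$ and $F_{n,j}$ be real measurable functions on $S_{n,j}$ with $|f_{n,j}(x,t)|\le F_{n,j}(x)$, and let $c_n$ be a bounded function on $T$. We ask when the processes

$$Z_n(t):=\sum_{j=1}^{k_n}f_{n,j}(X_{n,j},t)-c_n(t),\qquad t\in T,\tag{1.1}$$

converge weakly in $l_\infty(T)$, always meaning to a tight limit. The array need not be infinitesimal, so random series are included along with normalized i.i.d. sums.

Countability serves only for measurability. Suppose that $T$ is arbitrary, but has a countable subset $T'$ from which each $t$ can be approached by a sequence, in the sense of pointwise convergence of all the $f_{n,j}(x,\cdot)$ and $c_n$. Banach limits along these sequences give a bounded linear map which recovers $Z_n$ from its restriction to $T'$, so it is enough to work on $T'$.

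For a subset $A$ of a Euclidean space, let $D(u,A)$ be the largest number of points of $A$ at mutual distances greater than $u$. For $h,u>0$, put

$$H_n(h):=1+\log\sup D\Big(h\big(\textstyle\sum_{j\in\Lambda}F_{n,j}^2(x_j)\big)^{1/2},\ \{(f_{n,j}(x_j,t))_{j\in\Lambda}:t\in T\}\Big),\tag{1.2}$$

where the supremum runs over $\Lambda\subset\{1,\dots,k_n\}$ and $x_j\in S_{n,j}$, and put

$$N_n(u):=\sum_{j=1}^{k_n}\Pr\{F_{n,j}(X_{n,j})>u\}.\tag{1.3}$$

Both functions are finite and nonincreasing, and $H_n(h)=1$ for $h\ge2$. Arcones (1999, Theorem 2.1) gave sufficient conditions for the convergence of (1.1) when

$$\int_0^1\sup_nH_n^{1/2}(h)\,dh<\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\int_0^1uN_n(u)\,du<\infty.\tag{1.4}$$

The first condition is manageability. The second is his bound on the truncated second moments of the envelopes, together with a bound on the expected number of large envelopes (see the discussion after Corollary 2.4). We replace (1.4) by a joint condition on $H_n$ and $N_n$. Write $\psi(v,N):=v\log(1+N/v)$, with $\psi(0,N):=0$.

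DEFINITION 1.1. *Given nonincreasing functions $H_n\ge1$ and $N_n\ge0$ on $(0,1]$, let*

$$I_n(\delta):=\int_0^\delta\!\!\int_0^1\psi(H_n(h),N_n(u))\,dh\,du,\qquad J_n(\delta):=\int_0^\delta\!\!\int_0^1\min(H_n(h),N_n(u))\,dh\,du.$$

*We say that $\{(H_n,N_n)\}$ passes the integral test if*

$$\limsup_{n\to\infty}I_n(1)<\infty\qquad\text{and}\qquad\lim_{\delta\to0}\limsup_{n\to\infty}J_n(\delta)=0.\tag{1.5}$$

Both $\psi$ and $\min$ are homogeneous of degree one, and nondecreasing and concave in each variable. Hence upper bounds on $H_n$ and $N_n$, up to constant factors, suffice to check (1.5). Since $\psi(H_n,N_n)\ge\log(1+N_n)$, the test implies that $\limsup_nN_n(u)<\infty$ for each $u>0$. Integration in $h$ gives the following cases.

| Entropy bound | The test is passed if |
|---|---|
| $H_n\le H$ with $\int_0^1H<\infty$ | $\limsup_n\int_0^1\log(1+N_n(u))\,du<\infty$ |
| $H_n(h)\le Ah^{-1}$ | $\limsup_n\int_0^1\log^2(1+N_n(u))\,du<\infty$ |
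| $H_n(h)\le Ah^{-\alpha}$, $\alpha>1$ | $\lim_{\delta\to0}\limsup_n\int_0^\delta N_n^{1-1/\alpha}(u)\,du=0$ |

The first line covers VC subgraph classes of bounded dimension. There $N_n(u)$ may be as large as $\exp(u^{-\beta})$ with $\beta<1$, whereas (1.4) forces $N_n(u)=O(u^{-2})$. For $\alpha\ge2$, the last line covers arrays which are not manageable. The test also allows the entropy to grow with $n$.

In Section 2 we characterize the weak convergence of (1.1) under (1.5), and deduce the theorem of Arcones. In Section 3 we show that, for entropy bounds satisfying a convexity condition, (1.5) is exactly the condition under which this characterization is valid.

Gaussian limits for triangular arrays under entropy conditions were studied by Alexander (1987a), Pollard (1990) and Ziegler (1997). Stable limits over VC classes appear in Romo (1993), and infinitely divisible limits under bracketing conditions in Andersen, Giné and Zinn (1988). The local maximal inequalities of Giné and Koltchinskii (2006) and van der Vaart and Wellner (2011) admit large envelopes when the variances are small enough, but they yield sufficient conditions only. The closest characterization is that of Alexander (1987b), which concerns i.i.d. summands, VC classes, the norming $n^{1/2}$ and Gaussian limits.

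The chaining functional below is Talagrand's. It is known to bound the expected supremum from below (Talagrand, 2021), by work which builds on Bednorz and Latała (2014) and Bednorz and Martynek (2022). The matching upper bound in that theory contains a further term, the supremum of a sum of absolute values. Park and Pham (2024) describe such suprema through the existence of small covers. Our contribution is an explicit bound for this term through $H_n$ and $N_n$, the resulting criterion, and the optimality of the test.

The proof uses chaining with adaptive truncation, as in Ossiander (1987) and Talagrand (2021). It also uses the prediction rule of Haussler, Littlestone and Warmuth (1994) and a union bound of sample compression type (Floyd and Warmuth, 1995). That prediction rule was applied to partially defined classes by Alon, Hanneke, Holzman and Moran (2022), and to their covering numbers by Alon, Hanneke, Moran and Waknine (2026).

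**2. A criterion for the weak convergence of the row sums.** Throughout, $C$ is a universal constant which may change from line to line. A finite partition is a map $\pi:T\to T$ with finite range and $\pi\circ\pi=\pi$. We write $\|z\|_\pi:=\sup_t|z(t)-z(\pi(t))|$. Let $\{X'_{n,j}\}$ be an independent copy of the array, and put

$$\xi_{n,j}(t):=f_{n,j}(X_{n,j},t)-f_{n,j}(X'_{n,j},t),$$

$$\varphi_n(s,t,a):=\sum_{j=1}^{k_n}E\big[\min\big(1,a^{-2}(\xi_{n,j}(s)-\xi_{n,j}(t))^2\big)\big].$$

For each $a>0$, $\varphi_n^{1/2}(\cdot,\cdot,a)$ is a pseudometric. For finite $A\subset T$, let

$$\Delta_{n,l}(A):=\inf\{a>0:\varphi_n(s,t,a)\le2^l\text{ for all }s,t\in A\}.$$

Finally, let

$$\gamma_{n,m}:=\sup_{T_0}\ \inf\ \max_{t\in T_0}\sum_{l\ge m}2^l\Delta_{n,l}(A_l(t)).$$

Here $T_0$ runs over the finite subsets of $T$. The infimum runs over successively finer partitions $\mathcal A_m,\mathcal A_{m+1},\dots$ of $T_0$ with $|\mathcal A_l|\le2^{2^l}$, and $A_l(t)$ is the cell of $\mathcal A_l$ containing $t$. The number $\gamma_{n,m}$ is nonincreasing in $m$, and depends only on the two dimensional distributions of the summands.

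THEOREM 2.1. *Suppose that the functions in (1.2) and (1.3) pass the integral test. Then $\{Z_n(t):t\in T\}$ converges weakly if and only if the following conditions hold.*

*(i) Its finite dimensional distributions converge.*

*(ii) For every $\eta>0$ there is a finite partition $\pi$ with*
$$\limsup_{n\to\infty}\sup_{t\in T}\Pr\{|Z_n(t)-Z_n(\pi(t))|>\eta\}\le\eta.$$

*(iii) For every $\eta>0$ there is a finite partition $\pi$ with*
$$\limsup_{n\to\infty}\sum_{j=1}^{k_n}\Pr\{\|\xi_{n,j}\|_\pi>\eta\}\le\eta.$$

*(iv)* $\lim_{m\to\infty}\limsup_{n\to\infty}\gamma_{n,m}=0$.

We need two lemmas. For $K\ge10^4$, put

$$\Psi_K(v,N):=K\min(v,N)+\psi(v,N)/\log K.$$

LEMMA 2.2. *Let $S$ be the disjoint union of finitely many finite sets $S_j$. Let $X_j$ be independent $S_j$-valued r.v.'s, and let $\mu$ be the sum of their laws. Let $A_c\subset B_c\subset S$, for $c$ in a finite set, and let $N\ge\mu(\bigcup_cB_c)$. Call $W\subset S$ a transversal if it has at most one point in each $S_j$, and put*

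$$\mathcal C_W:=\{A_c\cap W:\ A_c\cap W=B_c\cap W\}.$$

*Let $v\ge1$, and suppose that no transversal $W$ with more than $v$ points has all its subsets in $\mathcal C_W$. Then, for $K\ge10^4$,*

$$E\Big[\max_c\big(\#\{j:X_j\in A_c\}-K\mu(B_c)\big)^+\Big]\le C\,\Psi_K(v,N).$$

PROOF. Denote the maximum by $Y$. Since $E[Y]\le N$, we may assume that $N\ge v$.

For each transversal $W$, the class $\mathcal C_W$ has VC dimension at most $v$. The one-inclusion theorem of Haussler, Littlestone and Warmuth (1994) therefore provides guesses $g_W(x,V)\in\{0,1\}$, for $x\in W$ and $V\subset W\setminus\{x\}$, such that

$$\#\{x\in W:g_W(x,V\setminus\{x\})\ne\mathbf 1_V(x)\}\le v\qquad\text{for each }V\in\mathcal C_W.\tag{2.1}$$

Fix these guesses. Given a transversal $W$, split into two parts $W^+$ and $W^-$, and a point $x$ of a set $S_j$ not met by $W$, we say that $W$ *accepts* $x$ if $g_{W\cup\{x\}}(x,W^+)=1$.

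Let $k\ge2048Kv$ be an integer. Let $\Omega_k$ be the event that, for some $c$, we have $\#\{j:X_j\in A_c\}\ge k$ and $\mu(B_c)\le k/K$. Put

$$p:=32v/k,\qquad q:=Kp,\qquad w:=256v,$$

so that $p+q\le1/32$. Let $\{X'_j\}$ be an independent copy of $\{X_j\}$. Independently of both, let $\omega_j$ be i.i.d., equal to $1,2,0$ with probabilities $p,q,1-p-q$. For $Q\subset\{j:\omega_j\ne0\}$, define

$$W^+(Q):=\{X_j:\omega_j=1,\ j\in Q\},\qquad W^-(Q):=\{X'_j:\omega_j=2,\ j\notin Q\}.$$

Let $U(Q)$ be the set of points of $\bigcup_{j:\,\omega_j=0}S_j$ accepted by this split transversal. Call $Q$ a *witness* if:

(a) $|Q|\le w$ and, for each $j\in Q$, the point $X_j$ (if $\omega_j=1$) or $X'_j$ (if $\omega_j=2$) lies in $\bigcup_cB_c$;

(b) $\mu(U(Q))\le16k/K$;

(c) $\#\{j:X_j\in U(Q)\}\ge k/2$.

Condition on all the variables except the $X_j$ with $\omega_j=0$. This determines $U(Q)$, (a) and (b). When (b) holds, the Chernoff bound gives (c) conditional probability at most $(32e/K)^{k/2}\le K^{-k/4}$. The expected number of sets satisfying (a) is at most $\sum_{i\le w}N^i/i!\le e^w(1+N/w)^w$. Hence

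$$\Pr\{\text{a witness exists}\}\le e^w(1+N/w)^wK^{-k/4}.\tag{2.2}$$

Next, condition instead on a value of $\{X_j\}$ in $\Omega_k$. Fix a corresponding $c$ and a set $\Lambda$ of $k$ indices with $X_j\in A_c$. We show that

$$Q:=\{j\in\Lambda:\omega_j=1\}\cup\{j:\omega_j=2,\ X'_j\in B_c\}$$

is a witness with probability at least $1/2$.

Let $W:=W^+(Q)\cup W^-(Q)$. Since $W^+(Q)\subset A_c$ and $W^-(Q)\cap B_c=\emptyset$, we have $W^+(Q)\in\mathcal C_W$. Let $W_j$ be this split transversal with its point in $S_j$, if any, deleted. It is independent of $(\omega_j,X'_j)$. For $j\in\Lambda$, let $\alpha_j$ be the probability that $W_j$ does not accept $X_j$. For every $j$, let $\beta_j$ be the probability that $X'_j\notin B_c$ and $W_j$ accepts $X'_j$. Taking expectations in (2.1) gives

$$p\sum_{j\in\Lambda}\alpha_j+q\sum_j\beta_j\le v.$$

Since $W=W_j$ when $\omega_j=0$, it follows that

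$$E[\#\{j\in\Lambda:X_j\notin U(Q)\}]\le(p+q)k+v/p\le k/16,$$

$$E[\mu(U(Q))]\le\mu(B_c)+v/q\le2k/K.$$

Also, $E|Q|\le pk+qk/K=64v$. By Markov's inequality, (a), (b) and (c) fail with probabilities at most $1/4$, $1/8$ and $1/8$, respectively. This proves the claim.

Thus $\Pr(\Omega_k)$ is at most twice the right side of (2.2). If $Y>y\ge2048Kv$, then $\Omega_k$ occurs for some $k>y$. So

$$\Pr\{Y>y\}\le4e^w(1+N/w)^wK^{-y/4},\qquad y\ge2048Kv.$$

Integration yields $E[Y]\le CKv+C\psi(v,N)/\log K$. $\square$

Put $\bar F_{n,j}:=\max(F_{n,j}(X_{n,j}),F_{n,j}(X'_{n,j}))$, and

$$\tilde Z_n:=\sum_j\xi_{n,j},\qquad\tilde Z_n^\delta:=\sum_j\xi_{n,j}\mathbf 1_{\bar F_{n,j}\le\delta}.$$

LEMMA 2.3. *Let $T_0\subset T$ be finite, $m\ge0$, $0<\delta\le1$ and $K\ge10^4$. There is a map $\theta:T_0\to T_0$ with at most $2^{2^m}$ values such that*

$$E\Big[\max_{t\in T_0}|\tilde Z_n^\delta(t)-\tilde Z_n^\delta(\theta(t))|\Big]\le CK\big(\gamma_{n,m}+2^m\delta+J_n(\delta)\big)+\frac{C\,I_n(\delta)}{\log K}.\tag{2.3}$$

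PROOF. We omit the index $n$, and write $\zeta_j:=\xi_j\mathbf 1_{\bar F_j\le\delta}$. For $a>0$, let

$$Y(a):=\max_{s,t\in T_0}\Big(\#\{j:|\zeta_j(s)-\zeta_j(t)|>2a\}-K\sum_j\Pr\{|\zeta_j(s)-\zeta_j(t)|>a\}\Big)^+.$$

We first prove that

$$\int_0^\infty E[Y(a)]\,da\le CKJ(\delta)+CI(\delta)/\log K.\tag{2.4}$$

For $u\in\{\delta,\delta/2,\delta/4,\dots\}$, define $Y_u(a)$ in the same way, with $\xi_j\mathbf 1_{u/2<\bar F_j\le u}$ in place of $\zeta_j$. Then $Y(a)\le\sum_uY_u(a)$, and $Y_u(a)=0$ for $a\ge2u$.

For $a<2u$, we apply Lemma 2.2 to the pairs $(X_j,X'_j)$, with $c=(s,t)$. The sets $A_c$ and $B_c$ consist of the points with $u/2<\bar F_j\le u$ at which $|\xi_j(s)-\xi_j(t)|$ exceeds $2a$ and $a$, respectively. The sample spaces become finite on identifying points which belong to the same sets $A_c$ and $B_c$. We have $\mu(\bigcup_cB_c)\le2N(u/2)$.

Suppose that a transversal $W$ with $d$ points has all its subsets in $\mathcal C_W$. By the Varshamov–Gilbert bound, there are at least $e^{d/8}$ subsets of $W$ whose pairwise symmetric differences have at least $d/4$ points. The corresponding vectors $(\xi_j(s)-\xi_j(t))$, evaluated on $W$, are at mutual distances greater than $a\sqrt d/2$.

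Each such vector is a signed sum of four vectors of the kind appearing in (1.2), with envelopes at most $u$. Put $h:=a/(16u)$. Each of the four ranges over a set covered by at most $e^{H(h)}$ balls of radius $hu\sqrt d$. So the sums are covered by at most $e^{4H(h)}$ sets of diameter at most $8hu\sqrt d=a\sqrt d/2$. Therefore $d\le32H(h)$.

Lemma 2.2 now gives $E[Y_u(a)]\le C\Psi_K\big(H(a/(16u)),N(u/2)\big)$. By monotonicity,

$$\int_0^\infty E[Y_u(a)]\,da\le C\int_{u/4}^{u/2}\!\int_0^1\Psi_K(H(h),N(x))\,dh\,dx.$$

Summing over $u$ proves (2.4).

We turn to the chaining. Choose partitions $\mathcal A_l$ of $T_0$ as in the definition of $\gamma_m$, and numbers $a_l(t)>\Delta_l(A_l(t))$ depending only on $A_l(t)$, such that

$$\sum_{l\ge m}2^la_l(t)\le\Gamma:=\gamma_m+\delta,\qquad t\in T_0.$$

Take $L>m$ with $2^{2^L}\ge|T_0|$, and replace $\mathcal A_L$ by the partition into singletons. Choose a point in each cell, let $\pi_l(t)$ be the point chosen in $A_l(t)$, and set $\theta:=\pi_m$. For $m\le l<L$, put

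$$d_{j,l}(t):=\zeta_j(\pi_{l+1}(t))-\zeta_j(\pi_l(t)).$$

Let $\tau_j(t)$ be the first such $l$ with $|d_{j,l}(t)|>a_l(t)$, and let $\tau_j(t)=L$ if there is none. Define

$$U_l(t):=a_l(t)^{-1}\sum_jd_{j,l}(t)\mathbf 1_{\tau_j(t)>l},\qquad V_l(t):=\#\{j:|d_{j,l}(t)|>a_l(t)\},$$

and $r_j(t):=\zeta_j(t)-\zeta_j(\pi_{\tau_j(t)}(t))$. Then

$$\tilde Z^\delta(t)-\tilde Z^\delta(\theta(t))=\sum_{l=m}^{L-1}a_l(t)U_l(t)+\sum_jr_j(t).\tag{2.5}$$

The summands of $U_l(t)$ are independent, symmetric and bounded by one, and their variances add up to at most $2^l$. Also, $V_l(t)$ is a sum of independent indicators, and its mean is at most $2^l$. Hence $E[e^{|U_l(t)|}]\le2e^{2^l}$ and $E[e^{V_l(t)}]\le e^{2^{l+1}}$. Both variables depend on $t$ only through $A_{l+1}(t)$. So

$$M:=\max_{l,t}2^{-l}\max(|U_l(t)|,V_l(t))$$

satisfies $\Pr\{M>y\}\le3\sum_{l\ge0}e^{-(y-4)2^l}$, and $E[M]\le C$. The first sum in (2.5) is at most $M\Gamma$ in absolute value.

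To bound the second sum, fix $t$ and put $b_l:=\sum_{i=l}^{L-1}a_i(t)$ for $m\le l\le L$. Then $b_L=0$ and $\sum_l2^lb_l\le2\Gamma$. For $a>0$, let $l(a)$ be the least $l\ge m$ with $b_l\le a$.

If $\tau_j(t)\ge l(a)$, the values of $\zeta_j$ at $\pi_{\tau_j(t)}(t)$ and at $\pi_{l(a)}(t)$ differ by at most $a$. Thus $|r_j(t)|>3a$ implies that

$$\tau_j(t)<l(a)\qquad\text{or}\qquad|\zeta_j(t)-\zeta_j(\pi_{l(a)}(t))|>2a.$$

Moreover,

$$\sum_j\Pr\{|\zeta_j(t)-\zeta_j(\pi_{l(a)}(t))|>a\}\le2^{l(a)}.$$

Indeed, $a\ge a_{l(a)}(t)$ if $l(a)<L$, and the left side vanishes if $l(a)=L$. It follows that

$$\#\{j:|r_j(t)|>3a\}\le\sum_{l:\,b_l>a}V_l(t)+K2^{l(a)}+Y(a).$$

Now $|r_j(t)|\le4\delta$, and

$$\int_0^{2\delta}2^{l(a)}\,da\le2^{m+1}\delta+\sum_{l=m+1}^L2^lb_{l-1}\le2^{m+1}\delta+4\Gamma.$$

Integrating over $0<a<2\delta$, we obtain

$$\frac13\sum_j|r_j(t)|\le2M\Gamma+K(2^{m+1}\delta+4\Gamma)+\int_0^\infty Y(a)\,da.$$

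The right side does not depend on $t$, so (2.3) follows from (2.4) and (2.5). $\square$

PROOF OF THEOREM 2.1. By Theorems 1.5.4 and 1.5.6 in van der Vaart and Wellner (1996), weak convergence is equivalent to (i) together with the following: for every $\eta>0$ there is a finite partition $\pi$ with

$$\limsup_{n\to\infty}\Pr\{\|Z_n\|_\pi>\eta\}\le\eta.\tag{2.6}$$

Exchanging $X_{n,j}$ and $X'_{n,j}$ whenever $\bar F_{n,j}>\delta$ shows that $2\tilde Z_n^\delta-\tilde Z_n$ has the law of $\tilde Z_n$. Hence

$$\Pr\{\|\tilde Z_n^\delta\|>x\}\le2\Pr\{\|\tilde Z_n\|>x\},\tag{2.7}$$

both for $\|z\|=\|z\|_\pi$ and for $\|z\|=|z(s)-z(t)|$.

*Sufficiency.* Let $0<\eta<1/2$. By (1.5) and (iv), we can choose first $K$, then $m$, and then $\delta$, so that the right side of (2.3) is at most $\eta^2$ for all large $n$. Put $\nu:=2^{2^{m+1}}$. Take $\varepsilon>0$ such that $\nu\varepsilon\le\eta$, and such that $2\varepsilon N_n(\delta)\le\eta^2$ for all large $n$. By (ii), (iii) and a common refinement, there is a finite partition $\pi$ such that, for all large $n$,

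$$\sup_t\Pr\{|Z_n(t)-Z_n(\pi(t))|>\varepsilon\}\le\varepsilon,\qquad\sum_j\Pr\{\|\xi_{n,j}\|_\pi>\varepsilon\}\le\varepsilon.\tag{2.8}$$

Fix a large $n$, and write $R(t):=|\tilde Z_n^\delta(t)-\tilde Z_n^\delta(\pi(t))|$. By (2.7) and (2.8), $\Pr\{R(t)>2\varepsilon\}\le4\varepsilon$ for each $t$.

Let $T_0\supset\pi(T)$ be finite, and take $\theta$ from Lemma 2.3. The pair $(\theta(t),\theta(\pi(t)))$ takes at most $\nu$ values on $T_0$. Let $T_1\subset T_0$ contain one point for each value. Then

$$\max_{T_0}R\le\max_{T_1}R+4\max_{t\in T_0}|\tilde Z_n^\delta(t)-\tilde Z_n^\delta(\theta(t))|.$$

So $\Pr\{\max_{T_0}R>6\eta\}\le4\nu\varepsilon+\eta\le5\eta$. Letting $T_0\uparrow T$ gives $\Pr\{\|\tilde Z_n^\delta\|_\pi>6\eta\}\le5\eta$.

By (2.8), outside an event of probability at most $\varepsilon$,

$$\|\tilde Z_n-\tilde Z_n^\delta\|_\pi\le\varepsilon\,\#\{j:\bar F_{n,j}>\delta\}.$$

The right side has mean at most $\eta^2$. Therefore $\Pr\{\|\tilde Z_n\|_\pi>7\eta\}\le7\eta$.

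Finally, $\tilde Z_n$ is the difference of $Z_n$ and an independent copy. Condition on $Z_n$, choose a point $t$ with $|Z_n(t)-Z_n(\pi(t))|>8\eta$ if there is one, and apply (2.8) to the copy. This yields

$$(1-\varepsilon)\Pr\{\|Z_n\|_\pi>8\eta\}\le\Pr\{\|\tilde Z_n\|_\pi>7\eta\}\le7\eta.$$

As $\eta$ is arbitrary, (2.6) holds.

*Necessity.* Conditions (i) and (ii) are immediate. Let $0<\eta<1/100$. By (2.6), there is a $\pi$ with $\Pr\{\|\tilde Z_n\|_\pi>\eta\}\le\eta$ for all large $n$. Lévy's inequality gives $\Pr\{\max_j\|\xi_{n,j}\|_\pi>\eta\}\le2\eta$. By independence,

$$\sum_j\Pr\{\|\xi_{n,j}\|_\pi>\eta\}\le-\log(1-2\eta)\le3\eta,$$

and (iii) follows.

Take $\delta=\eta$. The summands $\zeta_j$ of $\tilde Z_n^\delta$ are symmetric and satisfy $\|\zeta_j\|_\pi\le4\eta$. By (2.7) and the Hoffmann–Jørgensen inequality (Ledoux and Talagrand, 1991, Proposition 6.8), $E\|\tilde Z_n^\delta\|_\pi\le C\eta$ for large $n$.

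We use the lower bound in Talagrand (2021, Theorem 11.7.1), in the following form. Let $\zeta_j$ be independent symmetric random functions on a finite set, and define $\Delta_l^\zeta$ from them as $\Delta_{n,l}$ is defined from the $\xi_{n,j}$. Then there are successively finer partitions $\mathcal B_l$ of that set, with $|\mathcal B_l|\le2^{2^l}$, such that

$$\max_t\sum_{l\ge0}2^l\Delta^\zeta_{l+2}(B_l(t))\le C\,E\Big[\max_{s,t}\Big|\sum_j(\zeta_j(s)-\zeta_j(t))\Big|\Big].$$

Given a finite $T_0\subset T$, apply this on the intersection of $T_0$ with each cell of $\pi$. The right side is then at most $C\eta$.

Choose $m\ge3$ such that $|\pi(T)|\le2^{2^{m-1}}$, and such that $2N_n(\delta)\le2^{m-1}$ for all large $n$. For $l\ge m$, let $\mathcal A_l$ be the union of the partitions $\mathcal B_{l-3}$ of the different cells. Then $|\mathcal A_l|\le2^{2^l}$. Replacing $\xi_{n,j}$ by $\zeta_j$ lowers $\varphi_n$ by at most $2N_n(\delta)$, so $\Delta_{n,l}\le\Delta^\zeta_{l-1}$ for $l\ge m$. Hence $\gamma_{n,m}\le C\eta$ for all large $n$, which proves (iv). $\square$

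Condition (iv) becomes automatic if the test is passed with $N_n$ replaced by the larger function

$$\tilde N_n(u):=\sum_{j=1}^{k_n}E\big[\min(1,u^{-2}F_{n,j}^2(X_{n,j}))\big]=2u^{-2}\int_0^uxN_n(x)\,dx.$$

COROLLARY 2.4. *Suppose that $\{(H_n,\tilde N_n)\}$ passes the integral test. Then $\{Z_n(t):t\in T\}$ converges weakly if and only if conditions (i)–(iii) of Theorem 2.1 hold.*

PROOF. It suffices to verify (iv). Fix $n$ and a finite $T_0\subset T$. For $l\ge6$, put $p:=2^l$ and

$$u_l:=\inf\{u>0:\tilde N_n(u)\le p/64\},\qquad h_l:=\inf\{h>0:H_n(h)\le p/64\}\le2.$$

Let $u>u_l$, $h>h_l$ and $a:=4hu$. We claim that there are no $\lceil e^{p/32}\rceil$ points of $T$ with $\varphi_n(s,t,a)>p$ for each pair of distinct points $s,t$ among them.

Suppose that there are. By the Chernoff bound for lower tails, for each such pair the inequality

$$\sum_j\min\big(1,a^{-2}(\xi_{n,j}(s)-\xi_{n,j}(t))^2\big)>p/2$$

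fails with probability at most $e^{-p/8}$. It therefore holds for all pairs with probability greater than $1/2$. By Markov's inequality, $\sum_j\min(1,u^{-2}\bar F_{n,j}^2)\le p/4$ with probability at least $7/8$. Fix a sample with both properties, and let $\Lambda:=\{j:\bar F_{n,j}\le u\}$.

At most $p/4$ indices lie outside $\Lambda$. So the vectors $(\xi_{n,j}(t))_{j\in\Lambda}$ attached to our points are at mutual distances greater than $a\sqrt p/2=2hu\sqrt p$. On the other hand, $\sum_{j\in\Lambda}\bar F_{n,j}^2\le u^2p/4$. By (1.2), these vectors are covered by at most $e^{2H_n(h)-2}<e^{p/32}$ balls of radius $hu\sqrt p$. This contradiction proves the claim.

A maximal separated subset now yields a partition of $T_0$ into at most $2^{2^l}$ cells, within each of which $\varphi_n(\cdot,\cdot,a)\le4p$. Since $T_0$ has finitely many partitions, we may let $u\downarrow u_l$ and $h\downarrow h_l$. We obtain a partition $\mathcal B_l$ whose cells satisfy $\Delta_{n,l+2}\le4u_lh_l$.

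For $l\ge m\ge6$, let $\mathcal A_{l+2}$ be the common refinement of $\mathcal B_m,\dots,\mathcal B_l$. It has at most $2^{2^{l+1}}$ cells. If $u<u_l$ and $h<h_l$, then $2^l<64\min(H_n(h),\tilde N_n(u))$. Thus

$$\gamma_{n,m+2}\le16\sum_{l\ge m}2^lu_lh_l\le C\int_0^{u_m}\!\!\int_0^1\min(H_n(h),\tilde N_n(u))\,dh\,du.$$

For each $\delta>0$ we have $\limsup_n\tilde N_n(\delta)<\infty$, so $u_m\le\delta$ when $m$ and $n$ are large. The second half of the test gives (iv). $\square$

For $q>1$, a change of variable gives $\int_0^\infty\psi(v,Au^{-q})\,du=C_qA^{1/q}v^{1-1/q}$, with $C_q<\infty$. Also, $\min(v,N)\le\psi(v,N)/\log2$. By dominated convergence, the test is passed whenever, for large $n$ and on $(0,1]$,

$$H_n\le H,\qquad N_n(u)\le Au^{-q},\qquad\int_0^1H^{1-1/q}(h)\,dh<\infty.\tag{2.9}$$

The same is true with $\tilde N_n$ in place of $N_n$.

We can now deduce Theorem 2.1 of Arcones (1999). That theorem, with truncation level $b$, has to be read with the proviso $\limsup_nN_n(b)<\infty$. For the smallest envelopes, the proviso follows from his hypotheses (iii) and (iv). For larger envelopes it must be assumed, as the remark at the end of Section 3 shows.

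With the proviso, his hypotheses (ii) and (v) give (1.4). Since $\tilde N_n(u)\le u^{-2}\tilde N_n(1)$ for $u\le1$, (2.9) holds for $\tilde N_n$ with $q=2$, and Corollary 2.4 applies. His hypotheses (i) and (iv) give our conditions (i) and (iii). For our condition (ii), take a common refinement $\pi$ of the partitions in his hypotheses (iv), (vi) and (vii) at level $\varepsilon$. The summands with $F_{n,j}\le b$, together with the centering, contribute to $Z_n(t)-Z_n(\pi(t))$ a variable with mean and variance $O(\varepsilon)$, uniformly in $t$. The other summands have a bounded expected number. Outside an event of probability $O(\varepsilon)$, each of them contributes $O(\varepsilon)$. This gives (ii).

Next, we consider two particular cases. For a random series, $H_n$ and $N_n$ increase with $n$. If their limits $H$ and $N$ are finite, the test reduces to $\int_0^1\int_0^1\psi(H(h),N(u))\,dh\,du<\infty$. For normalized i.i.d. sums we have the following.

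COROLLARY 2.5. *Let $Z_n(t)=a_n^{-1}\sum_{j=1}^nf(X_j,t)-c_n(t)$, where the $X_j$ are i.i.d. and $|f(x,t)|\le F(x)$. Let $H:=\sup_nH_n$, computed with the envelopes $a_n^{-1}F$, and let $1<p\le2$. Suppose that:*

*(a) $a_n$ is regularly varying of order $1/p$, and $\sup_nn\Pr\{F(X_1)>a_n\}<\infty$.*

*(b) $\int_0^1H^{1-1/q}(h)\,dh<\infty$ for some $q>p$.*

*Then $Z_n$ converges weakly if and only if conditions (i)–(iv) of Theorem 2.1 hold. If $p<2$, condition (iv) may be omitted.*

PROOF. The function $\kappa(x):=\max(\{1\}\cup\{k:a_k\le x\})$ is regularly varying of order $p$. We have $n\le\kappa(a_n)$ and $\Pr\{F(X_1)>x\}\le A_0/\kappa(x)$ for a constant $A_0$. By Potter's bounds,

$$N_n(u)\le A_0\,\kappa(a_n)/\kappa(ua_n)\le Au^{-q},\qquad0<u\le1.$$

So (2.9) holds. If $p<2$, we may decrease $q$ so that $p<q<2$. Then $\tilde N_n(u)\le2A(2-q)^{-1}u^{-q}$, and Corollary 2.4 applies. $\square$

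For $p<2$, this allows entropy of order $h^{-\alpha}$ for every $\alpha<p/(p-1)$, whereas Corollary 2.6 of Arcones (1999) needs $\alpha<2$. The conjugate exponent is the one found by Marcus and Pisier (1984) for stable processes. For $p=2$, no bound on the truncated second moment of the envelope is assumed.

**3. Optimality of the integral test.** Call a nonincreasing function $H$ on $(0,1]$ *regular* if

$$H(2^{-r})=s_0+\dots+s_r\quad(r\ge0),\qquad\text{with }1\le s_0\le s_1\le\cdots.$$

This is a convexity condition in $\log(1/h)$. For $v\ge1$, it is satisfied by $v(1+\log_2(1/h))$. Up to a factor depending on $\alpha>0$, it is also satisfied by $vh^{-\alpha}$.

If a sequence of bounds $\{(H_n^*,N_n^*)\}$ passes the test, then Theorem 2.1 applies to every array with $H_n\le CH_n^*$ and $N_n\le N_n^*$. For regular $H_n^*$ the converse holds.

THEOREM 3.1. *Let $H_n^*$ be regular, and let $N_n^*:(0,1]\to[0,\infty)$ be nonincreasing. Suppose that $\{(H_n^*,N_n^*)\}$ does not pass the integral test. Then there is an array of symmetric summands, with $T=\mathbb N$, $c_n=0$ and constant envelopes satisfying $\max_jF_{n,j}\to0$, such that:*

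*(a) $H_n\le CH_n^*$ and $N_n\le N_n^*$ on $(0,1]$.*

*(b) Conditions (i)–(iv) of Theorem 2.1 hold.*

*(c) $Z_n$ does not converge weakly.*

PROOF. In this proof, $I_n$ and $J_n$ are formed from $H_n^*$ and $N_n^*$. We construct the rows along a subsequence, and take the other rows to be zero. Each row has a finite parameter set, which we index by $\mathbb N$ through a surjection.

For numbers $\delta_n\to0$ chosen below, let the $j$th envelope of the $n$th row be the constant

$$u_j:=\operatorname{Leb}\{u\in(0,\delta_n]:N_n^*(u)\ge j\}.$$

The $u_j$ are nonincreasing, and $u_j>u$ implies $j\le N_n^*(u)$. So $N_n\le N_n^*$.

Let $G_n$ be a centered Gaussian process with the covariance of $Z_n$. We shall arrange that $H_n\le CH_n^*$ and that, along the subsequence and for some $c>0$,

$$E[\sup_t|G_n(t)|]\to0,\qquad\Pr\{\sup_tZ_n(t)\ge c\}\ge c.\tag{3.1}$$

This is enough. The variances of $Z_n(t)$ then tend to zero uniformly in $t$. This gives (i), with limit zero, and (ii). Condition (iii) holds because $\delta_n\to0$. Since $\varphi_n(s,t,a)\le2a^{-2}E[(G_n(s)-G_n(t))^2]$, we have

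$$\Delta_{n,l}(A)\le2^{(1-l)/2}\operatorname{diam}(A),$$

the diameter being taken in the $L_2$ distance of $G_n$. The majorizing measure theorem (Talagrand, 2021, Theorem 2.10.1) provides partitions with $\sup_t\sum_l2^{l/2}\operatorname{diam}(A_l(t))\le CE[\sup_tG_n(t)]$. Hence $\gamma_{n,0}\to0$, and (iv) holds. A weak limit of $Z_n$ would have to be zero, which (3.1) excludes.

*Case 1: the second condition in (1.5) fails.* There are $c\in(0,1)$, a subsequence and $\delta_n\to0$ with $J_n(\delta_n)-\delta_n>2c$. Put $w_j:=\operatorname{Leb}\{h\in(0,1]:H_n^*(h)\ge j\}$. Then

$$\sum_{j\ge1}w_ju_j=\int_0^{\delta_n}\!\!\int_0^1\lfloor\min(H_n^*(h),N_n^*(u))\rfloor\,dh\,du>2c.$$

Choose $k_n$ with $\sum_{j\le k_n}w_ju_j\ge2c$. For an integer $R$, let the $X_{n,j}$ be uniform on $\{\pm1,\dots,\pm R\}$. For $t\in\{\pm1,\dots,\pm R\}^{k_n}$, put

$$f_{n,j}(x,t):=\tfrac12w_ju_j(\mathbf 1_{x=t_j}-\mathbf 1_{x=-t_j}).$$

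Taking $t_j=X_{n,j}$ shows that $\sup_tZ_n(t)\ge c$ always. Also,

$$E[\sup_t|G_n(t)|]\le k_n(2R^{-1}\log(4R))^{1/2},$$

which is at most $1/n$ for large $R$. Thus (3.1) holds.

At most $H_n^*(h)$ indices have $w_j>h$, and each coordinate takes at most three values. Two vectors in (1.2) which agree at these indices differ by at most $hu_j$ at every other index $j$. So $H_n(h)\le1+H_n^*(h)\log3\le3H_n^*(h)$.

*Case 2: the second condition in (1.5) holds and the first fails.* By monotonicity, $I_n(\delta)\ge\delta I_n(1)$. So there are a subsequence and $\delta_n\to0$ with $I_n(\delta_n)\to\infty$. Necessarily, $J_n(\delta_n)\to0$. Choose integers $R=R_n\to\infty$, $R\ge2$, so slowly that

$$RJ_n(\delta_n)\to0,\qquad I_n(\delta_n)/\log R\to\infty.\tag{3.2}$$

Let $s_k$ be the increments of $H_n^*$ in the definition of regularity. Put $v_0:=\lfloor s_0\rfloor$ and $v_k:=\lfloor s_k\rfloor-\lfloor s_{k-1}\rfloor$ for $k\ge1$. Then

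$$\tfrac12H_n^*(2^{-r})\le\sum_{k=0}^r(r-k+1)v_k\le H_n^*(2^{-r}).\tag{3.3}$$

Indices with $v_k=0$ are omitted from now on. By (3.3) and the subadditivity of $\psi(\cdot,N)$, for each $N\ge0$,

$$\int_0^1\psi(H_n^*(h),N)\,dh\le8\sum_k2^{-k}\psi(v_k,N).$$

Since $v_k\le H_n^*(2^{-k})$, we also have

$$\sum_k2^{-k}\min(v_k,N)\le2\int_0^1\min(H_n^*(h),N)\,dh.$$

Next, for $v\ge1$,

$$\psi(v,N)\le6v(\log R)\,\#\{d\ge1:2vR^d\le N\}+2R\min(v,N).$$

Indeed, put $x:=N/v$. If $x<2R$, use $\psi(v,N)\le N$. Otherwise, use $1+x\le(x/2)^3$ and $\lfloor\log_R(x/2)\rfloor\ge\frac12\log_R(x/2)$.

Put $y_{k,d}:=u_{2v_kR^d}$. The last three inequalities give

$$I_n(\delta_n)\le48(\log R)\sum_k2^{-k}v_k\sum_{d\ge1}y_{k,d}+32RJ_n(\delta_n).$$

By (3.2), for large $n$ there are finite $k_0$ and $d_0$ with

$$L:=\sum_{k\le k_0}2^{-k}v_k\sum_{d=1}^{d_0}y_{k,d}\ge1.$$

For each $k\le k_0$, take a forest of $v_k$ complete $R$-ary trees of depth $d_0$. Number its vertices other than the roots $1,2,\dots$, in order of increasing depth, and let $d(k,j)$ be the depth of vertex $j$. Then $j\le2v_kR^{d(k,j)}$, so $y_{k,d(k,j)}\le u_j$.

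Attach to the vertices independent r.v.'s $\sigma_{k,j}$, equal to $1$ and to $-1$ with probability $1/(2R)$ each, and to $0$ otherwise. Let $X_{n,j}:=(\sigma_{k,j})_k$. A parameter $t$ is a choice of one path from the root to a leaf in every tree. Let $P_k(t)$ be the set of numbered vertices of the $k$th forest on the chosen paths. Define

$$f_{n,j}(X_{n,j},t):=\frac1{8L}\sum_{k:\,j\in P_k(t)}2^{-k}y_{k,d(k,j)}\,\sigma_{k,j}.$$

Then $|f_{n,j}|\le u_j$ and $|Z_n|\le1/8$.

To verify (3.1), descend each tree by always moving to a child with the largest $\sigma_{k,j}$. At each step the selected value has mean at least $1-e^{-1/2}-(2R)^{-R}\ge1/4$. Hence $E[\sup_tZ_n(t)]\ge1/32$, and so $\Pr\{\sup_tZ_n(t)\ge1/64\}\ge1/8$.

The process $G_n$ is obtained by replacing the $\sigma_{k,j}$ with independent $N(0,1/R)$ variables. In one tree, the largest absolute sum of these variables along a path to depth $d$ has mean at most

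$$(2dR^{-1}\log(2R^d))^{1/2}\le2d(R^{-1}\log R)^{1/2}.$$

As $y_{k,d}$ is nonincreasing in $d$, summation by parts bounds the corresponding mean for the weighted sums by $2(R^{-1}\log R)^{1/2}\sum_{d\le d_0}y_{k,d}$. Adding over the trees gives $E[\sup_t|G_n(t)|]\le(R^{-1}\log R)^{1/2}\to0$.

It remains to bound $H_n$. Fix a sample and a set $\Lambda$ with $\sum_{j\in\Lambda}u_j^2>0$. Let $Q$ be the probability measure on $\Lambda$ proportional to $u_j^2$, and let $2^{-r-1}<h\le2^{-r}$. The class $\{P_k(t)\}$ cannot shatter two vertices of one tree, so its VC dimension is at most $v_k$. By Haussler (1995), for $0<\varepsilon\le1$ it splits into at most $(2/\varepsilon)^{Cv_k}$ cells of $L_2(Q)$ diameter at most $\varepsilon$.

Use this with $\varepsilon=4^{k-r}$ for each $k\le\min(r,k_0)$. If two parameters fall in the same cell for all these $k$, the distance between their vectors in (1.2), divided by $(\sum_{j\in\Lambda}u_j^2)^{1/2}$, is at most

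$$\frac18\Big(\sum_{k\le r}2^{-k}4^{k-r}+\sum_{k>r}2^{-k}\Big)\le\frac38\,2^{-r}<h.$$

By (3.3), $H_n(h)\le1+C\sum_{k\le r}(r-k+1)v_k\le CH_n^*(h)$. $\square$

When $\int_0^1\sup_n(H_n^*)^{1/2}<\infty$, the arrays in Theorem 3.1 satisfy every hypothesis of Arcones (1999, Theorem 2.1) except (v). If their envelopes are enlarged to the constant $2b$ (for large $n$), they remain manageable, and his hypotheses (v)–(vii) hold vacuously. This is why the proviso $\limsup_nN_n(b)<\infty$ is needed there for envelopes other than the smallest.
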